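# Memory limits for keeping target identities with out-of-sequence measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much a multi-target tracker must remember to tell which target is which when its scans arrive out of sequence. We consider unlabelled measurements of targets that appear, move and disappear in continuous time, with non-degenerate linear/Gaussian dynamics. Suppose that $N\geq3$ targets cross a time window and that, at some moment, $m$ received stretches of the window alternate with missing ones, each long enough for a target state to decorrelate. We prove that a tracker with $sm$ bits, $s<\log_2N!$, learns asymptotically nothing about the permutation that links the targets across the window, except its parity. For $N=4$, the condition is $s<\log_26$.

We then show that these limits are attained for a fixed, known number of planar targets with mean-reverting motion in steady state, observed in noise and clutter by polynomially many regularly spaced scans. In this setting, logarithmic memory recovers the parity in any arrival order, and therefore the identities of two targets. For long packets that arrive in a known, sufficiently fragmented order, the best probability of identifying $N\geq3$ targets jumps from $2/N!$ to one at $\log_2N!$ bits per received stretch. Four targets are the only exception, with an intermediate level of $1/4$.

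## I. Introduction

A multiple target tracking system must estimate where the targets are and also how their states at different times are joined into trajectories. When several sensors report to one processor, transmission delays cause some scans to be received out of sequence (OOS). The processor could store every scan and run the filter again. The purpose of OOS algorithms is to obtain the same answer, or a close one, from a smaller summary of the past.

For a single target, there is an exact update with one OOS measurement [2] and an approximate update that summarises the intervening measurements [3]. Storage requirements are analysed in [4], several OOS measurements are treated in [5], and a particle filter with limited memory is given in [6]. For multiple targets in continuous time, García-Fernández and Yi [1] derived the OOS update of the trajectory Poisson multi-Bernoulli mixture (TPMBM) filter [7]. Their recursion retrodicts the trajectories to the time of the late scan, updates them, and marginalises the added states, so that trajectories do not grow with the number of late scans. They note that it becomes an approximation once two late scans share a sampling interval.

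In this paper, we ask whether a better summary could replace this marginalisation. Can a small memory retain which target at the start of the interval is which target at its end? The identities are described by a permutation, which we call the link. We show that, when the scans are sufficiently out of order, a small memory can retain at most the parity of the link. Parity settles the identities of two targets, but not those of three.

Our first contribution is this lower bound. It applies to every algorithm, on data drawn from the model of [1], with any appearance and disappearance rates and any unlabelled sensor. It requires non-degenerate dynamics and an alternation of received and missing stretches over which target states decorrelate. We also show that parity becomes useless if two of the targets appeared after the previous sampling time.

Our second contribution is to show that the bound is sharp, for a known number of mean-reverting planar targets that are densely sampled over a window of length $T$. In time order, $O(\log T)$ bits recover the link. In an arbitrary order, $O(\log T)$ bits recover its parity and $O(T\log^2T)$ bits recover the link, while some orders require $\Omega(T)$ bits if $N\geq3$. For long packets in a known order, we obtain the exact constant. To our knowledge, no memory limit for target identities with OOS scans was previously available.

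Fourier analysis on permutations was applied to identity management in [9], [10]. The closest lower bounds concern products of group elements that are supplied directly to an algorithm. Non-commutative groups require linear communication [11], and Amarilli, Labbe and Paperman [12] recently classified the order of the deterministic worst-case memory for out-of-order products in finite monoids. Gowers and Viola [13], Shalev [14], and Derksen and Viola [15] proved that interleaved products mix. Their results also cover two-way communication, but do not give the constant required here. The estimate in [15] is informative up to $2\log_2d$ bits per factor, where $d$ is the least dimension of a non-trivial irreducible representation, and $d=N-1$ for the alternating group with $N\geq6$. Our one-way bound reaches the optimal value $\log_2N!$. In addition, our factors are dependent, non-uniform and observed only through noisy scans.

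Section II sets out the problem. Section III gives the lower bound, and Section IV gives the trackers that attain it. Section V concludes the paper. The longer proofs are in the appendices.

## II. Background

This section introduces the models, the link and the class of trackers that we consider.

### A. Targets and measurements

We use the continuous-time model of [1], [8]. Targets appear at Poisson rate $\lambda$ and have exponential life spans with rate $\mu$, independent of their motion. Their states $x(t)\in\mathbb R^{n_x}$ evolve independently according to

$$dx(t)=Ax(t)\,dt+L\,d\varpi(t),\tag{1}$$

where $\varpi$ is a Brownian motion. Over an interval $\Delta$, the transition density is $\mathcal N(x';F_{(\Delta)}x,Q_{(\Delta)})$, with $F_{(\Delta)}=\exp(A\Delta)$. We assume that $Q_{(\Delta)}$ is positive definite for $\Delta>0$.

The set of target states at time $t$ is $\mathbf x(t)$, and $\mathbf X_k$ is the set of trajectories sampled at times $t_0<\dots<t_k$. We choose the origin of time so that the window of interest is $[0,T]\subseteq[t_{k-1},t_k]$.

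There are $n$ scans with fixed time stamps in the window. Scans are independent given the trajectories, and the distribution of a scan at time $\tau$ depends only on the set $\mathbf x(\tau)$. The scans arrive, with their time stamps, in a fixed order. A random order that is independent of the targets and measurements is covered by conditioning on it.

### B. Links

A target is *crossing* if it is alive throughout $[0,T]$. Let $N$ be the number of crossing targets. At each time, we rank their states lexicographically. The *link* $\pi_{t,t'}$ maps the rank of each crossing target at time $t$ to its rank at time $t'$. We multiply permutations from left to right, so that

$$\pi_{t,t''}=\pi_{t,t'}\,\pi_{t',t''},\tag{2}$$

and write $\pi=\pi_{0,T}$. The symmetric and alternating groups are $\mathcal S_N$ and $\mathcal A_N$. The group $\mathcal V_4\subset\mathcal A_4$ consists of the identity and the three double transpositions.

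**Example 1.** Let $N=3$ and divide the window into three parts with links $a_1$, $b$ and $a_2$. The scans of the middle part arrive last. The cases $a_1=a_2=\mathrm{id}$ and $a_1=a_2=(1\,2)$ have the same product $a_1a_2$. However, if $b=(2\,3)$, the link $a_1ba_2$ is $(2\,3)$ in the first case and $(1\,3)$ in the second. The tracker therefore cannot merge $a_1$ and $a_2$ while it waits. It can merge their signs, because signs commute. $\diamondsuit$

### C. Trackers with limited memory

A *tracker with $S$ bits* has a memory that takes at most $2^S$ values. On receiving a scan, it replaces the memory by a measurable function of the memory, the scan, its time stamp, the number of scans received and random numbers. It produces its output from the final memory. There is no restriction on computation.

For the lower bound, the tracker may also consult, at any moment and at no cost, the arrival order and the *outside information* $O_0$. This consists of:

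- the set of trajectory pieces up to time $0$ and the set of pieces from time $T$ onwards;
- the complete trajectories of the non-crossing targets;
- all scans outside the window and all the random numbers of the tracker.

Thus, the tracker knows the exact states at both ends of the window, and only has to join them. We write $O$ for $O_0$ together with the final memory. The trackers constructed in Section IV use no information about the targets other than $N$, the model and the scans in the window.

## III. Loss of target identities with OOS measurements

Section III-A describes the arrival orders to which the lower bound applies. Section III-B states the bound, and Section III-C explains the effect of target appearances and disappearances.

### A. Interleaved arrival orders

Fix any positive definite reference matrix $P_0$, and define, for $0\leq t\leq t'$,

$$P(t)=F_{(t)}P_0F_{(t)}^{\top}+Q_{(t)},\qquad C(t,t')=P(t')^{-1/2}F_{(t'-t)}P(t)^{1/2}.\tag{3}$$

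The spectral norm $\|C(t,t')\|$ is the largest canonical correlation between $x(t)$ and $x(t')$ when the initial covariance is $P_0$.

An arrival order is *$(m,\eta)$-interleaved* if the window contains $2m-1$ closed intervals, called blocks, with the following properties.

1. The blocks have disjoint interiors and are numbered in increasing order of time.
2. Every block $[t,t']$ satisfies $\|C(t,t')\|\leq\eta$.
3. At some moment, all scans in the interiors of the odd blocks have arrived, and none in the interiors of the even blocks has.

Nothing is required of the remaining scans.

If all eigenvalues of $A$ have negative real part, we take $P_0$ to be the steady-state covariance. Blocks of a fixed length then satisfy property 2, so $m$ can be proportional to $T$. For the Wiener velocity model, $P(t)$ is comparable to $\mathrm{diag}(t^3I,tI)$ for $t\geq1$, which gives $\|C(t,bt)\|=O(b^{-1/2})$. Blocks with geometrically growing lengths then give $m$ of order $\log T$.

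### B. Lower bound

We first consider a product in which alternate factors have been compressed into a memory $M$. The Frobenius norm is denoted by $\|\cdot\|_F$.

**Lemma 2.** *Let $\rho$ be an irreducible unitary representation of $\mathcal S_N$ with dimension $d\geq2$ and an image of $g$ elements. Then*

$$r=\max\{|\operatorname{tr}\rho(\sigma)|/d:\rho(\sigma)\neq I\}<1.$$

*Let $a\in\mathcal S_N^m$ and $b\in\mathcal S_N^{m-1}$ have probability mass functions at most $L_a$ and $L_b$ times the uniform ones. Let $M$ take at most $2^S$ values, with $(a,M)$ independent of $b$. For $w=a_1b_1a_2\cdots b_{m-1}a_m$ and every $p\geq1$,*

$$\mathrm E\big\|\mathrm E[\rho(w)\mid M,b]\big\|_F^2\leq d\,L_aL_b\left[2^S\left(\frac{1+(g-1)r^p}{g}\right)^m\right]^{1/p}.\tag{4}$$

The lemma is proved in Appendix A. For large $p$, the term in square brackets decays exponentially at any memory rate $S/m$ below $\log_2g$. This decay absorbs the factors $L_a$ and $L_b$ that arise from the target dynamics.

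We consider the following pairs of a subgroup $K$ and a number $\gamma$:

$$(K,\gamma)=\begin{cases}(\mathcal A_N,N!)&N=3\text{ or }N\geq5,\\(\mathcal A_4,6)\text{ or }(\mathcal V_4,24)&N=4.\end{cases}\tag{5}$$

For a distribution $f$ on $\mathcal S_N$, let $f^K$ be obtained by averaging $f$ over each coset of $K$. In particular, $f^{\mathcal A_N}$ contains information only on parity.

**Theorem 3.** *Let $N\geq3$, let $(K,\gamma)$ be as in (5), and let $0<s<\log_2\gamma$. There are $\eta,c>0$, depending only on $N$, $n_x$ and $s$, with the following property.*

*Condition on there being $N$ crossing targets and on their distinct states $x_1,\dots,x_N$ at time $0$. Put $U_0=\sum_jx_j^{\top}P_0^{-1}x_j$. For any $(m,\eta)$-interleaved order and any tracker with at most $sm$ bits, the distribution $f$ of $\pi$ given $O$ satisfies*

$$\mathrm E\|f-f^K\|_{\mathrm{TV}}\leq\epsilon_m:=\sqrt{N!}\;e^{U_0/2-cm}.\tag{6}$$

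*In particular, the tracker outputs the correct link with probability at most $1/|K|+\epsilon_m$.*

The proof is in Appendix A. The bound does not depend on the number or the quality of the scans, so it holds even if every scan reports the exact set of target states. The proof uses the memory restriction only at the moment in property 3.

### C. Target appearances and disappearances

Theorem 3 leaves the tracker one bit about the link. Two appearances, or two disappearances, make this bit irrelevant to the sampled trajectories.

**Corollary 4.** *Assume the conditions of Theorem 3 with $K=\mathcal A_N$. Let $E$ be the event that two crossing targets appeared after $t_{k-1}$, or that two crossing targets disappear before $t_k$. Let $\Delta_{\mathbf X}$ be the total variation distance between the distribution of $\mathbf X_k$ given $O$ and the distribution obtained by joining the pieces in $O_0$ with a uniformly random link. Then $\mathrm E[1_E\Delta_{\mathbf X}]\leq\epsilon_m$.*

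*Proof.* The event $E$ is determined by $O_0$, and $\mathbf X_k$ is determined by $(O_0,\pi)$. Suppose that the targets with ranks $i$ and $j$ at time $0$ appeared after $t_{k-1}$. Neither has a sampled state before the window, so the links $\pi$ and $(i\,j)\pi$ give the same $\mathbf X_k$. For two disappearances, the same holds with a transposition on the right.

Multiplication by a transposition exchanges the even and odd permutations. Hence, on $E$, the distribution $f^{\mathcal A_N}$ and the uniform distribution induce the same distribution of $\mathbf X_k$. A mapping cannot increase total variation distance, so (6) gives the result. $\square$

For example, suppose that two targets present at $t_{k-1}$ are joined by two new ones before the window, and all four survive to $t_k$. There are 12 ways to continue the two old trajectories. Under the conditions of the corollary, the tracker does asymptotically no better than choosing among them at random.

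## IV. Trackers that attain the limits

This section shows that a standard sensor provides the whole link, and that its parity can be retained in any order.

### A. Models

We make the following assumptions. All model parameters are fixed as $T\to\infty$.

- **A1.** A known number $N\geq2$ of targets cross the window, and no other target is present in it. A state consists of a planar position followed by its velocity. All eigenvalues of $A$ have negative real part, and the targets are independent and in steady state.
- **A2.** Scans follow the point target model. The detection probability $p_D>0$ is constant, and positions are measured with noise $\mathcal N(0,\sigma_z^2I_2)$. Clutter is Poisson, with an integrable intensity $\lambda^C$ of bounded support.
- **A3.** $T$ is an integer, and $n=T^\kappa$ for a fixed integer $\kappa\geq60N^2+62$. The time stamps are $(i-1/2)T/n$, $i=1,\dots,n$.

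If targets appear with the steady-state density, the target distribution in A1 results from conditioning on $N$ and on no appearance or disappearance inside the window.

### B. Parity as a time integral

We identify the plane with $\mathbb C$. Let $y_j(t)$ be the position of the target with rank $j$ at time $0$, and define

$$V(t)=\prod_{i<j}\big(y_i(t)-y_j(t)\big),\qquad\omega(t)=\operatorname{Im}\sum_{i<j}\frac{\dot y_i(t)-\dot y_j(t)}{y_i(t)-y_j(t)}.\tag{7}$$

Let $V^{\uparrow}(t)$ be the same product with the targets numbered by their ranks at time $t$. The next identity is the classical relation between parity and the winding of the Vandermonde product.

**Proposition 5.** *If no two positions coincide during the window, then*

$$\operatorname{sgn}\pi=\frac{V^{\uparrow}(0)}{|V^{\uparrow}(0)|}\,\frac{|V^{\uparrow}(T)|}{V^{\uparrow}(T)}\,\exp\left(\mathrm i\int_0^T\omega(t)\,dt\right).\tag{8}$$

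*Proof.* We have $V(0)=V^{\uparrow}(0)$ and $V(T)=\operatorname{sgn}(\pi)V^{\uparrow}(T)$. The derivative of a continuous argument of $V$ is $\operatorname{Im}(\dot V/V)=\omega$. $\square$

The value of $\omega(t)$ does not depend on how the targets are numbered, and contributions to its integral can be added in any order. The difficulty is that $\omega$ involves velocities. These must be estimated from scans with nearby time stamps, which may be far apart in the arrival order.

### C. Arbitrary arrival orders

**Theorem 6.** *Under A1–A3, there are trackers that perform the following tasks with probability tending to one as $T\to\infty$.*

*(a) Recover $\pi$ with $O(\log T)$ bits if the scans arrive in time order.*

*(b) Recover $\operatorname{sgn}\pi$ with $O(\log T)$ bits in any arrival order.*

*(c) Recover $\pi$ with $O(T\log^2T)$ bits in any arrival order.*

*In (b) and (c), the tracker does not know the order in advance, and the convergence is uniform over orders.*

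The proof is in Appendix B. The trackers avoid data association by using power sums of the measurements, as in the symmetric measurement equations of [18], [19]. To collect scans with nearby time stamps, they choose a random arrival and follow later arrivals from the same short time slot. This adapts a sampling idea of Alon, Matias and Szegedy [20].

For $N=2$, part (b) recovers the whole link, so logarithmic memory suffices in every order. For $N\geq3$, guessing among the permutations with the estimated sign succeeds with probability $2/N!-o(1)$.

### D. Scans sent in packets

Let the window be divided into intervals of integer length $h$, where $h$ divides $T$. The scans in each interval form a packet, which is read in time order. Packets arrive in an order known to the tracker. A *run* is a maximal set of consecutive packets that have been received. Let $m$ be the largest number of runs at any moment.

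**Theorem 7.** *Assume A1–A3 and $N\geq3$. Fix $s>0$ in one of the ranges in Table I. There is $h_0$ such that, for every fixed $h\geq h_0$ and every sequence of packet orders with $m/\log T\to\infty$, the highest probability of recovering $\pi$ with $\lfloor sm\rfloor$ bits converges to the value in the table.*

**Table I. Limit of the highest probability of recovering the link**

| Number of targets | Bits per run | Probability |
|---|---|---|
| $N=3$ or $N\geq5$ | $s<\log_2N!$ | $2/N!$ |
| $N=3$ or $N\geq5$ | $s>\log_2N!$ | $1$ |
| $N=4$ | $s<\log_26$ | $1/12$ |
| $N=4$ | $\log_26<s<\log_224$ | $1/4$ |
| $N=4$ | $s>\log_224$ | $1$ |

The proof is in Appendix C. Storing one permutation per run is therefore optimal to first order. For $N\neq4$ and sufficiently long packets, 99% of this memory gives the same limiting success probability as logarithmic memory. The additional level for four targets comes from the quotient $\mathcal S_4/\mathcal V_4\cong\mathcal S_3$.

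If two sensors take turns and the second reports only after the first has finished, then $m=\lceil T/(2h)\rceil$. If packets arrive in uniformly random order, then $m=(1/4+o(1))T/h$ with probability tending to one [21]. In both cases, the required memory is linear in $T$.

### E. Practical aspects

Under A1–A3, Theorem 6(a) provides a consistent estimator of the link. The exact posterior therefore assigns expected probability $1-o(1)$ to the true link, whatever the arrival order.

Now let $N\geq3$, take either of the two packet orders above with sufficiently large $h$, and consider a tracker with $o(T)$ bits that outputs an approximate posterior. A draw from this posterior is a guess of the link, so its expected mass on the true link is at most $2/N!+o(1)$. Its expected total variation error is consequently at least

$$1-2/N!-o(1).\tag{9}$$

This applies to the recursion of [1] when the numbers of components and stored states are bounded and the word length is $O(\log T)$. It also applies to any replacement for that recursion with the same memory.

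The exponent in A3 is large and has not been optimised. The trackers in this section establish sharpness and are not proposed for practical use. Theorem 3 and Corollary 4 do not require A1–A3.

## V. Conclusions

We have shown that, for sufficiently interleaved OOS scans, a tracker with small memory retains at most the parity of the permutation that links three or more targets. For densely sampled, mean-reverting planar targets, this bit can be retained in any order with logarithmic memory. In the same setting, recovering the whole link from long, fragmented packet sequences costs $\log_2N!$ bits per run to first order. For unknown, arbitrary orders, a factor $\log^2T$ remains between our upper and lower bounds.

## Appendix A

This appendix proves Lemma 2 and Theorem 3. We use the following standard facts about irreducible unitary representations $\rho$ of $\mathcal S_N$, with dimensions $d_\rho$ [17].

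- For uniform $b$, Schur's lemma gives $\mathrm E\rho(b^{-1}\sigma b)=(\operatorname{tr}\rho(\sigma)/d_\rho)I$.
- With $\hat\phi(\rho)=\sum_\sigma\phi(\sigma)\rho(\sigma)$, Plancherel's formula is $N!\sum_\sigma|\phi(\sigma)|^2=\sum_\rho d_\rho\|\hat\phi(\rho)\|_F^2$.
- The average of $\rho$ over a normal subgroup is $I$ if $\rho$ is trivial on it, and zero otherwise.
- The normal subgroups of $\mathcal S_N$ are the trivial group, $\mathcal A_N$, $\mathcal S_N$ and, for $N=4$, also $\mathcal V_4$.

### A. Proof of Lemma 2

We compare two independent inputs with the same memory, as in the leftover hash lemma [16]. Averaging over $b$ then produces conjugacy classes, as in [13].

The image of $\rho$ is a non-commutative quotient of $\mathcal S_N$. It is therefore isomorphic to $\mathcal S_N$ or $\mathcal S_3$, and has trivial centre. A unitary matrix whose trace has modulus $d$ is scalar, and hence central. This proves $r<1$.

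Write $w(a,b)$ for the product. By independence,

$$\mathrm E[\rho(w)\mid M,b]=\sum_a\Pr(a\mid M)\,\rho(w(a,b)).$$

The right side is defined for every $b$, and its squared norm is non-negative. We may therefore take $b$ to be uniform at the cost of a factor $L_b$.

Let $a$ and $a'$ be independent draws from $\Pr(\cdot\mid M)$. For uniform $b$, the expected squared norm is

$$\mathrm E\operatorname{tr}\rho\big(w(a,b)^{-1}w(a',b)\big)=d\;\mathrm E\prod_{i=1}^m\frac{\operatorname{tr}\rho(a_i^{-1}a_i')}{d}\leq d\,\mathrm E\,r^{H},\tag{10}$$

where $H$ counts the indices with $\rho(a_i)\neq\rho(a_i')$. The equality follows by applying Schur's lemma to $b_1,\dots,b_{m-1}$ in turn.

Since $\Pr(a',M)\leq\Pr(a')\leq L_a(N!)^{-m}$,

$$\mathrm E\,r^{pH}=\sum_M\sum_a\Pr(a\mid M)\sum_{a'}\Pr(a',M)\,r^{pH}\leq2^SL_a\left(\frac{1+(g-1)r^p}{g}\right)^m.$$

Finally, $\mathrm E\,r^H\leq(\mathrm E\,r^{pH})^{1/p}$ and $L_a^{1/p}\leq L_a$, which gives (4). $\square$

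### B. Proof of Theorem 3

We take $\eta<1/48$ and fix its value at the end.

*Step 1: conditioning.* Let $W$ consist of $O_0$, the sets of crossing states at all block endpoints, the unordered set of trajectory pieces on each interval outside the blocks, and all scans that are not in the interior of a block.

Life spans are independent of motion, so the crossing targets are independent solutions of (1). Cut the window at the block endpoints. Given the past, the unordered set of pieces on the next interval has a distribution that depends only on the set of states at its start. Consequently, given the sets of states at all cuts, the sets of pieces on different intervals are independent of each other and of the pieces outside the window.

Each scan depends only on the set of states at its time stamp. It follows that, given $W$, the data of different blocks are independent. Here, the data of a block are its set of pieces and its interior scans.

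Let $a_i$ and $\tilde b_i$ be the links of blocks $2i-1$ and $2i$. By (2),

$$\pi=e_0\,a_1b_1a_2\cdots b_{m-1}a_m\,e_{2m-1},\qquad b_i=e_{2i-1}\tilde b_ie_{2i},\tag{11}$$

where the links $e_i$ of the intervals outside the blocks are determined by $W$.

Let $M$ be the memory at the moment in property 3. It is a function of $W$ and the data of the odd blocks. Thus, given $W$, the pair $(a,M)$ is independent of the data $Y$ of the even blocks. Moreover, $O$ is a function of $(W,M,Y)$.

*Step 2: distribution of a block link.* Put $\xi(t)=P(t)^{-1/2}x(t)$. From (3), its transition density is $\mathcal N(\xi';C\xi,I-CC^{\top})$, where $C=C(t,t')$. In particular, $\|C(t,t')\|\leq1$. We also have $C(t,t'')=C(t',t'')C(t,t')$.

Consider block $l$. Let $\xi_j$ and $\xi_j'$ be the transformed states with rank $j$ at its start and end. Given $W$, the probability of a link $\sigma$ is proportional to the product of the $N$ transition densities. Removing the factors that do not depend on $\sigma$ gives

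$$q_l(\sigma)\propto\exp\left(\sum_j(\xi'_{\sigma(j)})^{\top}(I-CC^{\top})^{-1}C\,\xi_j\right).$$

The matrix in the exponent has norm at most $\eta/(1-\eta^2)\leq2\eta$. The exponent therefore has modulus at most $\eta U_l$, where $U_l=\sum_j(|\xi_j|^2+|\xi_j'|^2)$. Hence $q_l(\sigma)\leq e^{2\eta U_l}/N!$.

Given $W$, Lemma 2 thus applies with

$$L_aL_b=e^{2\eta U},\qquad U=\sum_{l=1}^{2m-1}U_l.\tag{12}$$

*Step 3: averaging over the endpoints.* Number the targets by their initial states, and write $\xi_j(t)=C(0,t)\xi_j(0)+\zeta_j(t)$, where $\zeta_j$ is a centred Gaussian process. Let $Z$ stack the values of all $\zeta_j$ at both ends of all blocks. Its dimension is at most $4mNn_x$.

At the start and end of block $l$, the norm of $C(0,t)$ is at most $\eta^{l-1}$ and $\eta^l$, respectively. The squares of these bounds sum to at most two, so

$$U\leq4U_0+2|Z|^2.$$

To bound the covariance of $Z$, add to each $\zeta_j$ the term $C(0,t)\xi_j^*$, with independent standard Gaussian vectors $\xi_j^*$. This can only increase the covariance. Each sample now has covariance $I$, and the cross-covariance of one target at the starts of blocks $l$ and $l'$ has norm at most $\eta^{|l-l'|}$.

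The covariance of all the starts therefore has norm at most $(1+\eta)/(1-\eta)\leq3$. The same holds for the ends, so $\operatorname{Cov}Z\preceq6I$. The Gaussian formula for exponential moments gives

$$\mathrm E\,e^{2\eta U}\leq e^{8\eta U_0}\,\mathrm E\,e^{4\eta|Z|^2}\leq e^{U_0}(1-48\eta)^{-2mNn_x}.\tag{13}$$

*Step 4: total variation.* Let $\mathcal R$ contain the irreducible representations that are non-trivial on $K$. By the list of normal subgroups, each has dimension at least two and an image of size $g\geq\gamma$. Since $2^s<\gamma$, we can fix $p$ such that

$$\theta=\max_{\rho\in\mathcal R}\,2^s\,\frac{1+(g-1)r^p}{g}<1.$$

We now choose $\eta$ so small that $(1-48\eta)^{-2Nn_x}\theta^{1/p}<1$, and write this number as $e^{-2c}$.

Let $f_*$ be the distribution of $\pi$ given $(W,M,Y)$. By Step 1, it depends on $Y$ only through $b$. The outer factors in (11) do not change Frobenius norms. Therefore, (4), (12) and (13) give

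$$\mathrm E\|\hat f_*(\rho)\|_F^2\leq d_\rho\,e^{U_0-2cm},\qquad\rho\in\mathcal R.$$

Averaging over cosets of $K$ removes exactly the Fourier coefficients in $\mathcal R$. The Cauchy–Schwarz inequality, Plancherel's formula and $\sum_\rho d_\rho^2=N!$ yield

$$4\,\mathrm E\|f_*-f_*^K\|_{\mathrm{TV}}^2\leq\sum_{\rho\in\mathcal R}d_\rho\,\mathrm E\|\hat f_*(\rho)\|_F^2\leq N!\,e^{U_0-2cm}.$$

As $f=\mathrm E[f_*\mid O]$, Jensen's inequality proves (6). Finally, $f^K(\sigma)\leq1/|K|$ for every $\sigma$, which gives the bound on the probability of a correct output. $\square$

## Appendix B

This appendix proves Theorem 6. Throughout, $T$ is sufficiently large, $B=\log T$, and $\tilde O(\cdot)$ hides fixed powers of $B$. The target separation is $\delta(t)=\min_{i\neq j}|y_i(t)-y_j(t)|$.

### A. Regularity of the trajectories

**Lemma 8.** *Under A1, the following hold on $[0,T]$ with probability tending to one.*

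1. *$|y_j|,|\dot y_j|\leq B$, and $|\dot y_j(t)-\dot y_j(t')|\leq B|t-t'|^{1/3}$ for $|t-t'|\leq1$.*
2. *$\delta(t)\geq T^{-2}$ for all $t$.*
3. *At integer times, the real parts of any two positions differ by at least $T^{-2}$.*
4. *$\int_0^T\delta(t)^{-1}dt\leq c_1T$ for a constant $c_1$.*

*Proof.* On an interval of length two, the Hölder norm of order $1/3$ of a steady-state solution of (1) is almost surely finite. By Fernique's theorem, it has a Gaussian tail. A union bound over $T$ intervals proves 1.

Each difference $y_i(t)-y_j(t)$ has a fixed, bounded density in the plane. If 1 holds and 2 fails, then $\delta<3T^{-2}$ at some point of a grid with spacing $T^{-2}/B$. This has probability $O(BT^3\cdot T^{-4})$.

Property 3 fails with probability $O(T\cdot T^{-2})$. The bounded planar density also gives $\mathrm E\,\delta(0)^{-1}<\infty$. The process is ergodic, so the ergodic theorem proves 4. $\square$

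From now on, we fix trajectories with these properties. Probabilities refer to the scans and the random numbers of the tracker.

### B. Estimation within a slot

Put $\alpha=12N^2$ and $\beta=\alpha+20$. Divide the window into $T^{\alpha+1}$ closed *slots* of length $T^{-\alpha}$. They contain equal numbers of time stamps. A *probe* is a set of at least $nT^{-\beta}$ scans from one slot, chosen independently of the measurements.

**Lemma 9.** *A probe can be read in any order, with $O(\log T)$ bits, to produce $N$ points and a number $\hat\omega$ with the following property. Except with probability at most $T^{4\alpha+60}/n$, the points can be numbered so that*

$$|\hat y_j-y_j(t)|\leq T^{-3},\qquad|\hat\omega-\omega(t)|\leq T^{-3}\tag{14}$$

*for all $j$ and all $t$ in the slot. In addition, $\omega$ varies by at most $T^{-3}$ within a slot.*

*Proof.* For $\nu=1,\dots,N$, define the power sum $p_\nu(t)=\sum_jy_j(t)^\nu$. From a scan $\mathbf z$ at time $\tau$, compute

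$$u_\nu=\frac1{p_D}\left(\sum_{z\in\mathbf z}z^\nu-\int z^\nu\lambda^C(z)\,dz\right).$$

The measurement noise $e$ is circularly symmetric, so $\mathrm E(y+e)^\nu=y^\nu$. Thus, $u_\nu$ has mean $p_\nu(\tau)$ and variance $\tilde O(1)$. These statistics are independent across scans.

Over the probe, compute the sample mean of $u_\nu$ and its least squares slope against time. Put $\varepsilon=T^{-\alpha/3}=T^{-4N^2}$. Both $p_\nu$ and $\dot p_\nu$ vary by $\tilde O(\varepsilon)$ within the slot. A least squares slope is a convex combination of secant slopes, with weights proportional to the squared time differences. The two estimates therefore have expectations within $\tilde O(\varepsilon)$ of $p_\nu(t)$ and $\dot p_\nu(t)$, for every $t$ in the slot.

If the probe has $k'$ scans with mean time $\bar\tau$, their spacing implies

$$\sum(\tau-\bar\tau)^2\geq\left(\frac Tn\right)^2\frac{k'^3-k'}{12}\geq\frac{nT^{2-3\beta}}{24}.$$

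Both estimates thus have variance $\tilde O(T^{3\beta}/n)$. By Chebyshev's inequality, all $2N$ estimates are within $\varepsilon$ of their expectations, except with probability $\tilde O(T^{3\beta+2\alpha/3}/n)$.

Only the sums of $1$, $\tau$, $\tau^2$, $u_\nu$ and $\tau u_\nu$ need to be stored. We round $u_\nu$ to a grid of spacing $n^{-2}$, which changes the estimates by $O(1/n)=o(\varepsilon)$. We stop if some $|u_\nu|>n$, which has probability $\tilde O(1/n)$. The sums then occupy $O(\log n)=O(\log T)$ bits. The total failure probability is at most $T^{3\beta+\alpha}/n$, as claimed.

By Newton's identities, the coefficients of $\prod_j(z-y_j(t))$ are polynomials in the power sums. Their estimates have error $\tilde O(\varepsilon)$. On a circle of radius $T^{-3}/2$ around a root, this polynomial has modulus at least $2^{-N}T^{-2N-1}$, which exceeds the perturbation. Rouché's theorem gives exactly one estimated root in each of these disjoint discs. Rounding the roots to accuracy $T^{-4}$ proves the first inequality in (14). The numbering is the same throughout the slot, since each target moves by at most $BT^{-\alpha}$.

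Finally, $V^2$ is a symmetric polynomial in the positions, so $V^2=\Phi(p_1,\dots,p_N)$ for a fixed polynomial $\Phi$. Hence

$$\omega=\frac12\operatorname{Im}\frac{\sum_\nu(\partial_\nu\Phi)\,\dot p_\nu}{\Phi},\qquad|\Phi|\geq T^{-2N(N-1)}.$$

Perturbing the power sums and their derivatives by $\tilde O(\varepsilon)$ changes this expression by $\tilde O(\varepsilon T^{4N(N-1)})=\tilde O(T^{-4N})=o(T^{-3})$. Substituting the estimates, and rounding to accuracy $T^{-4}$, gives $\hat\omega$. The same perturbation bound controls the variation of $\omega$ in the slot. $\square$

Each tracker below uses at most $T^{\alpha+1}$ probes. By A3, all of them satisfy (14), except with probability $T^{5\alpha+61}/n\leq1/T$. We work on this event.

### C. Proof of Theorem 6(a)

Use every complete slot as a probe. The points from two consecutive slots are within $T^{-3}$ of the true positions at their common endpoint. As $\delta\geq T^{-2}$, nearest neighbour matching joins them correctly. The tracker stores only the latest points and their initial ranks. By property 3 of Lemma 8, sorting the estimated real parts gives the correct ranks at times $0$ and $T$. $\square$

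The same procedure gives the link between any two integer times if the intervening scans are read in time order.

### D. Probes in an arbitrary order

Divide the arrival sequence into $J=T^9$ consecutive batches of $n/J$ scans. In each batch, independently choose a uniformly random arrival, called its *anchor*. Collect the anchor and all later scans of that batch that lie in the same slot. Only one such collection is in progress at a time.

A collection is too small to be a probe only if its anchor is among the last $nT^{-\beta}$ arrivals of its slot in the batch. This has probability at most

$$\frac{T^{\alpha+1}\,nT^{-\beta}}{n/J}=T^{-10}.$$

Thus, all $J$ collections are probes, except with probability $1/T$.

Next, divide the window into $T^4$ intervals of length $T^{-3}$. For one such interval, let $\phi_l$ be the fraction of batch $l$ whose time stamps lie in it. Then $\sum_l\phi_l=JT^{-4}=T^5$. The interval contains no anchor with probability $\prod_l(1-\phi_l)\leq e^{-T^5}$. Hence, with probability tending to one, every time in the window is within $T^{-3}$ of an anchor.

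These bounds hold for every arrival order. The tracker also keeps two separate sets of sums, which use the first and last slots as probes.

### E. Proof of Theorem 6(b)

Let $\tau_l^*$ be the time stamp of anchor $l$, and $\hat\omega_l$ the estimate from its probe. The tracker accumulates

$$\hat\Theta=\frac TJ\sum_{l=1}^J\hat\omega_l.$$

By (14), this differs from $\Theta^*=(T/J)\sum_l\omega(\tau_l^*)$ by at most $T^{-2}$.

The batches partition the scans, so $\mathrm E\Theta^*$ is $T/n$ times the sum of $\omega$ over all time stamps. By the last statement of Lemma 9, it is within $T^{-2}$ of $\int_0^T\omega\,dt$. Moreover, (7) gives $|\omega|\leq N^2BT^2$. Independence of the anchors yields

$$\operatorname{Var}\Theta^*\leq N^4B^2T^6/J\to0.$$

Therefore, $\hat\Theta-\int_0^T\omega\,dt\to0$ in probability.

The first and last slots give the correct ranks at times $0$ and $T$. They also give each factor of $V^{\uparrow}(0)$ and $V^{\uparrow}(T)$ with relative error at most $2/T$. The right side of (8) is thus estimated with error $o(1)$, and the sign of its real part is $\operatorname{sgn}\pi$. The tracker stores a fixed number of quantities, each with $O(\log T)$ bits. $\square$

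### F. Proof of Theorem 6(c)

Define $R(t)=\delta(t)/(100B)$. This function is Lipschitz with constant $1/50$, and $T^{-3}=o(\min_tR(t))$. The points from a probe with anchor time $t$ give an estimate $\hat R\in[0.9R(t),1.1R(t)]$.

The tracker stores the anchor time and the points, unless a previously stored anchor lies within $\hat R$ of that time. At the end, it adds the points from the first and last slots, with times $0$ and $T$. It sorts the records by time and joins consecutive records by nearest neighbour matching.

*Correctness.* Every time $t$ is within $T^{-3}$ of an anchor, and hence within $2R(t)$ of a stored record. Apply this to the midpoint $t$ of two consecutive records. Both records are then within $2R(t)$ of $t$. In either record, the estimate of target $j$ is within

$$2BR(t)+T^{-3}=\delta(t)/50+T^{-3}<\delta(t)/4$$

of $y_j(t)$. Nearest neighbour matching is therefore correct. The ranks at both ends are correct by Lemma 8.

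*Memory.* Consider two stored anchors that are consecutive in time, at distance $\ell$. If $t'$ is the one that was stored later, then $\ell>0.9R(t')$. Between the two anchors, $R\leq\ell/0.9+\ell/50\leq2\ell$, so the integral of $1/R$ over this gap is at least $1/2$. The number of stored anchors is consequently at most

$$1+2\int_0^T\frac{dt}{R(t)}\leq1+200c_1BT.$$

Each record occupies $O(\log T)$ bits, which gives $O(T\log^2T)$ bits in total. On the exceptional events, the trackers stop before exceeding their memory and return an arbitrary answer. $\square$

## Appendix C

This appendix proves Theorem 7.

### A. Upper bounds on the success probability

For the three rows of Table I with probability less than one, take $K=\mathcal A_N$, $\mathcal A_4$ and $\mathcal V_4$, respectively. Let $\eta$ be given by Theorem 3, and let $P_0$ be the steady-state covariance. Then

$$C(t,t+h)=P_0^{-1/2}\exp(Ah)P_0^{1/2},$$

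whose norm is at most $\eta$ for all sufficiently large $h$.

At a moment with $m$ runs, choose one packet from each run and one missing packet between each two consecutive runs. These $2m-1$ blocks show that the order is $(m,\eta)$-interleaved.

By Theorem 3, the success probability is at most $1/|K|+\mathrm E\min\{1,\epsilon_m\}$. The distribution of $U_0$ does not depend on $T$, so the last term tends to zero by dominated convergence.

### B. Attainment

Theorem 6(b), followed by a uniform guess among the permutations with the estimated sign, attains $2/N!$ in the limit with $O(\log T)=o(m)$ bits.

For the other rows, let $K'$ be the trivial group or $\mathcal V_4$. The procedure in Appendix B-C recovers the links of all packets, with probability tending to one, using $O(\log T)$ working bits.

For each run, the tracker stores the image of its link in $\mathcal S_N/K'$. When a packet is completed, its image is multiplied by those of the adjacent runs, in time order, and the runs are merged. This is the interval merging also used in [12]. The locations of the runs follow from the known packet order and need not be stored. The memory is therefore at most

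$$m\log_2|\mathcal S_N/K'|+O(\log T),$$

which is less than $\lfloor sm\rfloor$ for large $T$ whenever $s>\log_2|\mathcal S_N/K'|$.

At the end, the tracker knows the coset of $K'$ that contains $\pi$. A uniform guess in this coset succeeds with probability $1/|K'|-o(1)$. This gives the limit one for the trivial group and $1/4$ for $\mathcal V_4$. $\square$
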